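# SHARP RESIDUAL BOUNDS FOR THE PERTURBED PROJECTION METHOD WITH NESTED INNER APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed projection method of dos Santos and Scheimberg makes one projection onto each set of an increasing sequence $C_k\subset C$, and it stops when the residual relative to $C_k$ is small. We determine how fast this residual decreases when nothing is assumed about the speed of approximation. Let $C$ lie in a ball of radius $r$, and let the operator be $\beta$-cocoercive and bounded by a fixed constant on all of $C$. Suppose that the step $\alpha$ is at most $2\beta$ and that the relaxation parameters tend to $\lambda>0$, with $\alpha\lambda<2\beta$. Then the worst case, over all dimensions, of the smallest of the first $N$ residuals is asymptotic to
$$\frac{\pi\alpha r}{\sqrt{2\beta(2\beta-\alpha\lambda)}\,\log N}.$$
Affine operators and polytopes in dimension $O(\log^4N)$ attain this value asymptotically. In the same class, no method that chooses its $k$-th point before seeing $C_k$ can improve on the order $1/\log^2N$. For a given $N$, we reach that order with one projection per iteration.

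*2020 Mathematics Subject Classification.* 65K15, 47J25, 90C60.

*Key words and phrases.* Cocoercivity, Projection method, Inner approximation, Worst-case complexity, General Variational Inequality.

## 1. Introduction

Given a closed convex set $C\subset\mathbb R^n$ and continuous maps $F,g:\mathbb R^n\to\mathbb R^n$ with $C\subset rge(g)$, the General Variational Inequality problem asks for a point $x^*$ such that
$$g(x^*)\in C,\qquad \langle F(x^*),y-g(x^*)\rangle\ge0\quad\forall\,y\in C.\tag{1.1}$$

The perturbed projection method, PPM, of dos Santos and Scheimberg [6] replaces $C$ at iteration $k$ by a simpler set $C_k$, where $C_k\subset C_{k+1}\subset C$. Its analysis rests on Theorem 3.5 of [6], which states that the residuals $R_k(x^k)$ of the approximate problems have a subsequence tending to zero. The same residual is the stopping test in the experiment of [6] with polyhedral approximations. That theorem gives no rate, and it assumes that the distances from $C_k$ to $C$, weighted by the relaxation parameters, are summable.

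The related rates that we know fall into three groups.

- *Fixed constraint set.* The order $N^{-1/2}$ is classical; see [16] for a recent version for (1.1). Halpern's iteration improves it to $1/N$ for cocoercive operators, see [5].
- *Controlled perturbations.* Rates for inexact Krasnosel'skii–Mann iterations [3], [12] require control of the errors. Tracking bounds for time-varying problems [10] use information such as the variation of the solutions.
- *Exact solutions on nested subspaces.* The first $N$ squared Galerkin increments have sum $O(N^{1-\delta})$ for inf-sup stable linear problems [7], [9] and for strongly monotone nonlinear ones [8]. An example in [9] shows that these increments need not be square summable.

The last group is closest to our question, because it uses only nestedness. However, its exponent $\delta$ degenerates with the stability constant, and each approximate problem is solved exactly.

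In this work we assume that $C$ is bounded and that $F$ is $g$-cocoercive on all of $C$. We need no strong monotonicity and no condition on the speed of approximation. We obtain three results, all for the worst case over arbitrary dimensions.

First, nestedness alone gives PPM a residual bound of order $1/\log N$, for the parameters described in the abstract (Theorem 3.1). Second, this bound is asymptotically exact, including its constant (Theorem 3.2). The examples are affine and have $C_k=C$ for large $k$, so they also satisfy the summability condition of [6]. Thus the stopping test with tolerance $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ iterations in the worst case, whereas $O(\varepsilon^{-2})$ iterations suffice when $F$ is a gradient. Third, among all methods that choose $x^k$ before seeing $C_k$, the best possible order is $1/\log^2N$. A modification of PPM attains it when $N$ is given (Theorems 4.1 and 4.3).

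Our cocoercivity assumption is stronger than the one in [6], which refers to a single solution. Example 3.1 shows that no uniform rate holds under the weaker one. Our bounds concern the computable residual, relative to $C_k$. The residual relative to $C$ has no uniform rate, since $C_k$ may be a single point for an arbitrarily long time.

The upper bounds use a monotonicity inequality averaged over time delays. This is the idea of the multipliers of Zames and Falb [17], applied to optimization algorithms in [11]. The logarithm is akin to the one in the norm of triangular truncation [2], an operator also used in [7]. Like the example in [9], our examples are built from trigonometric functions.

Section 2 contains three Fourier lemmas. PPM is analysed in Section 3 and general methods in Section 4. Section 5 collects our conclusions.

## 2. Basic preliminaries

### 2.1. Introduction

The numbers $\beta,r,B>0$ and $\alpha\in(0,2\beta]$ are fixed throughout. Constants in $O(\cdot)$ may depend on them, but never on the dimension. We write $u\wedge1=\min\{u,1\}$ and
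$$\operatorname{Si}(u)=\int_0^u\frac{\sin v}{v}\,dv.$$
For $u>0$, we have $\operatorname{Si}(u)\le u$, and the ratio $\operatorname{Si}(u)/(u\wedge1)$ lies between two positive constants. Also $\operatorname{Si}(u)=\pi/2+O(1/u)$ as $u\to\infty$.

### 2.2. Random delays

Let $t$ be uniformly distributed on $\mathbb R/\Theta\mathbb Z$ or on $\mathbb Z/N\mathbb Z$. Let $s>0$ be an independent random variable, integer valued in the second case. We denote by $E$ the expectation in both variables and by $E_s$ the expectation in $s$. For a bounded measurable function $y(t)$ with values in $\mathbb R^n$, we put
$$\Delta y=y(t)-y(t-s),\qquad \hat y(\xi)=E\,y(t)e^{-i\xi t},\qquad \Phi(\xi)=E\,(1-e^{-i\xi s}).$$
Sums over $\xi$ run over the Fourier frequencies of the group.

**Lemma 2.1.** *For any two such functions $y$ and $z$,*
$$E\langle y(t),\Delta z\rangle\ge\tfrac12E\langle\Delta y,\Delta z\rangle-\sum_\xi|\operatorname{Im}\Phi|\,\|\hat y\|\,\|\hat z\|,\qquad \tfrac12E\|\Delta y\|^2=\sum_\xi\operatorname{Re}\Phi\,\|\hat y\|^2 .$$

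*Proof.* Let $c=\overline{\hat y}\cdot\hat z$. Parseval's identity gives $E\langle y,\Delta z\rangle=\sum\operatorname{Re}(\Phi c)$ and $\frac12E\langle\Delta y,\Delta z\rangle=\sum\operatorname{Re}\Phi\operatorname{Re}c$. Both assertions follow. □

The next choice of delay produces the sharp constant.

**Lemma 2.2.** *Let $Y>1$ and $\sigma>0$. Put $\omega(q)=2\operatorname{arccosh}(q)/q$ and $W=\int_1^Y\omega(q)\,dq$. Draw $q\in[1,Y]$ with density $\omega/W$, and then draw $s$ from the exponential law with mean $\sigma/q$. Then $W\ge\log^2Y$ and*
$$(\operatorname{Im}\Phi(\xi))^2\le\frac{\pi^2}{W}\operatorname{Re}\Phi(\xi)\quad\forall\,\xi\in\mathbb R.\tag{2.1}$$

*Proof.* The first assertion follows from $\operatorname{arccosh}q\ge\log q$. For the second we may suppose that $\zeta=\sigma\xi>0$. Then $W\Phi(\xi)=U(Y)+iV(Y)$, where
$$U(Y)=\int_1^Y\frac{\zeta^2\,\omega(q)}{\zeta^2+q^2}\,dq,\qquad V(Y)=\int_1^Y\frac{\zeta q\,\omega(q)}{\zeta^2+q^2}\,dq .$$
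Since $V'/U'=Y/\zeta\ge V/U$, the quotient $V/U$ is nondecreasing in $Y$. Hence so is $V^2/U$.

Integration by parts and the substitution $q=\cosh u$ give
$$U(\infty)=\int_0^\infty\log\Big(1+\frac{\zeta^2}{\cosh^2u}\Big)du,\qquad V(\infty)=2\int_0^\infty\arctan\frac{\zeta}{\cosh u}\,du .$$
Both vanish at $\zeta=0$. Their derivatives in $\zeta$, computed with the variables $\tanh u$ and $\sinh u$ respectively, are
$$\int_0^\infty\frac{2\zeta\,du}{\zeta^2+\cosh^2u}=\frac{2\operatorname{arcsinh}\zeta}{\sqrt{1+\zeta^2}},\qquad \int_0^\infty\frac{2\cosh u\,du}{\zeta^2+\cosh^2u}=\frac{\pi}{\sqrt{1+\zeta^2}} .$$
Thus $U(\infty)=\operatorname{arcsinh}^2\zeta$ and $V(\infty)=\pi\operatorname{arcsinh}\zeta$. Therefore $V(Y)^2\le\pi^2U(Y)$, which is (2.1). □

### 2.3. A trigonometric sum

Both lower bounds come from the following lemma. Fix $\delta\in(0,1/2)$; implied constants may also depend on $\delta$. For a large number $H$ we set
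$$L=\log H,\quad b=L^{-2/3},\quad d=\lceil L^4\rceil,\quad \tau_-=\frac{\pi}{2\beta(1+\delta)L},\quad \tau_+=\frac{\pi}{2\beta\delta L}.$$

**Lemma 2.3.** *For all large $H$ there are $\xi_l\in(0,b]$ and $\tau_l\in[\tau_-,\tau_+]$, $1\le l\le d$, with the following properties.*

*(i) For $0<s\le H$,*
$$Q(s):=\frac1d\sum_l\big[\tau_l\sin\xi_ls-\beta\tau_l^2(1-\cos\xi_ls)\big]\ge(1-\delta)\frac{\tau_-}{L}\operatorname{Si}(bs)-\frac{2\tau_+}{L}\,\frac sH .$$

*(ii) $\frac1d\sum_l(\xi_l^2+\tau_l\xi_l+\tau_l^3)\le L^{-9/4}$.*

*(iii) $\frac1d\sum_l(1-\cos\xi_ls)\ge\frac13$ for $\sqrt H\le s\le H$.*

*Proof.* Let $a=1/H$ and $L'=\log(b/a)=L-\frac23\log L$. Choose the $\xi_l$ independently, with density $1/(L'\xi)$ on $[a,b]$. Put $\tau_l=\tau(\xi_l)$, where
$$\tau(\xi)=\frac{\pi}{2\beta\log(H^{1+\delta}\xi)}.$$
This function decreases from $\tau(a)=\tau_+$ to $\tau(b)\ge\tau_-$, and it satisfies $\xi\tau'=-\frac{2\beta}{\pi}\tau^2$. We show that each property holds with probability tending to one.

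Let $\bar Q(s)$ be the expectation of $Q(s)$. Integrating the sine term by parts, we get
$$L'\,\bar Q(s)=\tau(b)\operatorname{Si}(bs)-\tau(a)\operatorname{Si}(as)+\beta\int_a^b\tau(\xi)^2\psi(\xi s)\frac{d\xi}{\xi},\tag{2.2}$$
where $\psi(u)=\frac2\pi\operatorname{Si}(u)-1+\cos u$. We have $\psi(u)=O(u)$ near zero and $\psi(u)=\cos u+O(1/u)$ at infinity. Hence
$$\int_{u_1}^{u_2}\psi(u)\frac{du}{u}=O(u_2\wedge1)\qquad(0<u_1<u_2).$$
By the second mean value theorem, the last term of (2.2) is $O(L^{-2}(bs\wedge1))$. So, for large $H$,
$$\bar Q(s)\ge\Big(1-\frac\delta2\Big)\frac{\tau_-}{L}\operatorname{Si}(bs)-\frac{2\tau_+}{L}\,\frac sH .$$

Each bracket in $Q(s)$, divided by $bs\wedge1$, is $O(1/L)$ and is $O(1)$-Lipschitz in $s>0$. For fixed $s$, Hoeffding's inequality therefore gives
$$|Q(s)-\bar Q(s)|\le L^{-9/4}(bs\wedge1)$$
outside an event of probability at most $2\exp(-cL^{3/2})$, with $c>0$. We take a union bound over the points $j/H$, $1\le j\le H^2=e^{2L}$, and use the Lipschitz property. With probability tending to one, $|Q-\bar Q|=O(L^{-9/4}(bs\wedge1))$ on all of $(0,H]$. Since $\tau_-/L$ has order $L^{-2}$, this proves (i).

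The sum in (ii) has expectation $O(b^2/L+b/L^2+L^{-3})=O(L^{-7/3})$, so (ii) follows from Markov's inequality.

For $s\ge\sqrt H$, the sum in (iii) has expectation at least
$$\frac1{L'}\int_{H^{-1/2}}^b(1-\cos\xi s)\frac{d\xi}\xi=\frac{\log(b\sqrt H)+O(1)}{L'}=\frac12+o(1).$$
Hoeffding's inequality on the same grid gives (iii). □

## 3. Perturbed Projection Method

### 3.1. Introduction

In [6], projections are taken in the norm of a positive definite matrix $D$. Suppose that $F$ is $g$-cocoercive on $C$ with modulus $\beta_0$, that is,
$$\langle F(x)-F(y),g(x)-g(y)\rangle\ge\beta_0\|F(x)-F(y)\|^2\quad\text{whenever } g(x),g(y)\in C.$$
Then $D^{-1/2}F(x)$ is a function of $u=D^{1/2}g(x)\in D^{1/2}C$. This function is cocoercive with modulus $\beta=\beta_0\lambda_{min}(D)$. In the variable $u$, the method of [6] becomes the same method with $g=I$ and $D=I$, and the $D$-norm of its residual becomes the Euclidean norm. The upper bound on the step in [6] becomes $\alpha\le2\beta$.

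We therefore take $g=I$ and $D=I$. An *instance* consists of a dimension $n$ and data $C,F,\{C_k\},x^0$ with the following properties.

**H1.** $C\subset\mathbb R^n$ is closed, convex and contained in a ball of radius $r$, and $\|F\|\le B$ on $C$.

**H2.** $\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2$ for all $x,y\in C$.

**H3.** The sets $C_k$ are closed and convex, $x^0\in C_0\subset C_1\subset\dots\subset C$, and their union is dense in $C$.

After a translation, the ball in H1 is centred at the origin. As in [6], we write
$$T_k(x)=P_{C_k}[x-\alpha F(x)],\qquad R_k(x)=x-T_k(x).$$

### 3.2. Algorithm PPM

*Initialization:* Take $x^0\in C_0$ and parameters $\lambda_k\in(0,1]$.

*Iterative step:* Set $x^{k+1}=(1-\lambda_k)x^k+\lambda_kT_k(x^k)$.

By induction, $x^k\in C_k$. Put $h_k=\alpha\lambda_k$ and $t_k=\sum_{j<k}h_j$. For any sequence $\{x^k\}$ we define
$$v^k=\frac{x^k-x^{k+1}}{h_k},\qquad p^k=x^k-\alpha v^k,\qquad w^k=F(x^k)-v^k.\tag{3.1}$$
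The step from $x^k$ to $x^{k+1}$ is a step of PPM exactly when $p^k=T_k(x^k)$. By the characterization of projections, this means that
$$p^k\in C_k,\qquad\langle w^k,y-p^k\rangle\ge0\quad\forall\,y\in C_k.\tag{3.2}$$
In that case $R_k(x^k)=\alpha v^k$.

### 3.3. Convergence analysis

**Theorem 3.1.** *Let $\Lambda_N=\sum_{k<N}\lambda_k$. As $\Lambda_N\to\infty$, uniformly over all instances and all $\{\lambda_k\}\subset(0,1]$, the iterates of PPM satisfy*
$$\frac1{\Lambda_N}\sum_{k<N}\lambda_k(2\beta-\alpha\lambda_k)\|R_k(x^k)\|^2\le(1+o(1))\,\frac{\pi^2\alpha^2r^2}{2\beta\log^2\Lambda_N}.$$

*Proof.* Let $\Theta=t_N=\alpha\Lambda_N$. Define $\Theta$-periodic functions $x,v,w,h$ by giving them the values $x^k,v^k,w^k,h_k$ on $[t_k,t_{k+1})$, $0\le k<N$. By H1 they are all $O(1)$.

Take the delay of Lemma 2.2 with $\sigma=\Theta/\log\Theta$ and $Y=\Theta/\log^3\Theta$. Put $\epsilon=1/(W\log\Theta)$. Since $\int_1^\infty\omega(q)\,dq/q<\infty$, $q\,\omega(q)\le2\log(2q)$ and $W=O(\log^2\Theta)$, we have
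$$\frac{Es}{\Theta}+\frac{Eq}{\sigma}+\frac1\Theta=O(\epsilon).\tag{3.3}$$

We first treat the terms containing $v$. On $[0,\Theta]$, the function $-v$ is the derivative of the piecewise linear path through the iterates, and this path stays in $C$. Hence the integral of $v$ over any interval of length $s$ has norm at most $4r+2rs/\Theta$. Conditionally on $q$, the exponential law gives
$$E_s\,v(t\pm s)=\frac q\sigma\,E_s\int_0^sv(t\pm u)\,du .$$
Averaging over $q$, we get $\|E_s\,v(t\pm s)\|\le4r\,Eq/\sigma+2r/\Theta=O(\epsilon)$ for every $t$. Consequently,
$$\tfrac12E\langle\Delta v,\Delta z\rangle=E\langle v,z\rangle+O(\epsilon)\qquad\text{for } z\in\{x,v,w\}.\tag{3.4}$$
Summing the identities $2h_k\langle v^k,x^k\rangle=\|x^k\|^2-\|x^{k+1}\|^2+h_k^2\|v^k\|^2$, we also obtain
$$E\langle v,x\rangle=E\,\tfrac h2\|v\|^2+O(\epsilon).\tag{3.5}$$

Now we use cocoercivity. Since $F(x)=w+v$, H2 gives
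$$\langle\Delta w,\Delta x\rangle\ge\beta\|\Delta w+\Delta v\|^2-\langle\Delta v,\Delta x\rangle .$$
By (3.4) and (3.5), it follows that
$$\tfrac12E\langle\Delta w,\Delta x\rangle\ge\tfrac\beta2E\|\Delta w\|^2+2\beta E\langle v,w\rangle+E(\beta-\tfrac h2)\|v\|^2-O(\epsilon).\tag{3.6}$$

Next we use nestedness. For $j\le k$ we may take $y=x^j$ in (3.2), which gives
$$\langle w^k,x^k-x^j\rangle\le\alpha\langle v^k,w^k\rangle .$$
The case $j=k$ shows that the right side is nonnegative, so $\alpha$ may be replaced by $2\beta$. Represent $t$ in $[0,\Theta)$. The inequality applies to the times $t$ and $t-s$ unless $s>t$, an event of probability at most $Es/\Theta$. Thus
$$E\langle w,\Delta x\rangle\le2\beta E\langle v,w\rangle+O(\epsilon).\tag{3.7}$$

Combining (3.6) and (3.7) with Lemmas 2.1 and 2.2, we obtain
$$E(\beta-\tfrac h2)\|v\|^2\le\sum_\xi\Big(|\operatorname{Im}\Phi|\,\|\hat w\|\,\|\hat x\|-\beta\operatorname{Re}\Phi\,\|\hat w\|^2\Big)+O(\epsilon)\le\frac{\pi^2}{4\beta W}\sum_\xi\|\hat x\|^2+O(\epsilon).$$
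Finally, $\sum\|\hat x\|^2\le r^2$, $\epsilon=o(1/W)$ and $W\ge(1-o(1))\log^2\Lambda_N$. Multiplication by $2\alpha^2$ gives the result. □

### 3.4. The worst case

In this subsection we fix a sequence $\{\lambda_k\}\subset(0,1]$ such that
$$\lambda_k\to\lambda>0,\qquad\alpha\lambda<2\beta,\tag{3.8}$$
and constants may depend on it. This covers every constant relaxation $\lambda<1$. When $\alpha<2\beta$, it also covers parameters tending to $1$, as in the experiments of [6]. Put
$$\Gamma=\frac{\pi\alpha r}{\sqrt{2\beta(2\beta-\alpha\lambda)}}.$$

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. For $q>0$ let
$$f(q)=\frac{\beta q^2-iq}{1+\beta^2q^2}=-iq+\beta q^2+O(q^3).\tag{3.9}$$
Then $|f(q)|\le q$ and $\operatorname{Re}f(q)=\beta|f(q)|^2$. Hence multiplication by $f(q)$ is $\beta$-cocoercive.

**Theorem 3.2.** *Assume (3.8), and let $c<\Gamma$. For every large $N$ there is an instance in dimension $n\le3\log^4N$ on which the iterates of PPM satisfy*
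$$\|R_k(x^k)\|\ge\frac{c}{\log N}\qquad(0\le k<N).$$
*In this instance $F$ is affine, each $C_k$ is a polytope with at most $k+2$ vertices, and $C_k=C$ for $k\ge N-1$.*

*Proof.* We prescribe $F$ and the points $x^0,\dots,x^N$, and we define $v^k,p^k,w^k$ by (3.1). We also put $p^{-1}=x^0$ and $t_{-1}=-\alpha$. The sets will be
$$C_k=\operatorname{conv}\{p^{-1},\dots,p^k\}\quad(k<N),\qquad C_k=C=C_{N-1}\quad(k\ge N).$$
By (3.2), the prescribed points are the iterates of PPM provided that
$$\langle w^k,p^j-p^k\rangle\ge0\qquad(-1\le j<k<N).\tag{3.10}$$
For such a pair, write $s=t_k-t_j$. Then $0<\inf_kh_k\le s\le H:=\alpha N$.

*A planar block.* Let $0<\xi\le1$, $0\le\tau\le1$ and $A>0$. On $\mathbb C$, take $F(z)=f(\xi+\tau)z$ and $x^k=Ae^{i\xi t_k}$. With $\chi=\tau\xi+\tau^3+\xi^3$, Taylor expansion gives
$$v^k=\big(-i\xi+\tfrac{h_k}2\xi^2+O(\xi^3)\big)x^k,\qquad w^k=\big(-i\tau+\beta\tau^2+(\beta-\tfrac{h_k}2)\xi^2+O(\chi)\big)x^k .$$
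Also $p^k=A\big(e^{i\xi(t_k+\alpha)}+O(\xi^2)\big)$ for all $k\ge-1$. Since $s$ is bounded below, $\xi=O(\xi s\wedge1)$, and so
$$p^j-p^k=\big(e^{-i\xi s}-1+O(\xi\,(\xi s\wedge1))\big)x^k .$$
Hence the contribution of the block to (3.10) is
$$A^2\Big[\tau\sin\xi s-\big(\beta\tau^2+(\beta-\tfrac{h_k}2)\xi^2\big)(1-\cos\xi s)+O\big(\chi\,(\xi s\wedge1)\big)\Big].\tag{3.11}$$

Fix $\delta\in(0,1/2)$, apply Lemma 2.3 with $H=\alpha N$, and put
$$\rho=(1-\delta)r,\qquad M=(1-2\delta)\frac{\rho^2\tau_-}{L},\qquad\eta^2=\frac{2\rho^2\tau_+}{L},\qquad\gamma^2=\frac{\pi M}{(1+2\delta)(2\beta-\alpha\lambda)},$$
with $\eta,\gamma>0$. The numbers $M,\eta^2,\gamma^2$ all have order $L^{-2}$. The space and the operator are orthogonal sums of three parts. The first two create a positive margin in (3.10), and the third spends this margin on a large residual.

*First part.* Take $d$ blocks with parameters $(\xi_l,\tau_l)$ and $A^2=\rho^2/d$. By (3.11) and Lemma 2.3 (i), (ii), for large $N$ they contribute at least
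$$\rho^2\big[Q(s)-O(L^{-9/4})(bs\wedge1)\big]\ge M\operatorname{Si}(bs)-\eta^2\frac sH .$$

*Second part.* Take one real coordinate, with $x^k=-\eta t_k/H$ and $F\equiv\eta+\eta/H$. Here $w^k=\eta$, and $p^k=-\eta(t_k+\alpha)/H$ for $k\ge-1$. The contribution is $\eta^2s/H$. So the first two parts together contribute at least $M\operatorname{Si}(bs)$.

*Third part.* Let $J=\lceil1/\delta\rceil$, $\theta=L^{-3/4}$ and $\nu_l=\frac2J\big(1-\frac l{J+1}\big)$ for $1\le l\le J$. Then $\sum_l\nu_l=1$. Since the Fejér kernel is nonnegative,
$$\sum_l\nu_l(1-\cos lu)\le1+\frac1J\le1+\delta\quad\forall\,u\in\mathbb R .$$
Take $J$ blocks with $\xi=l\theta$, $\tau=0$ and $A^2=\gamma^2\nu_l/(l\theta)^2$. By (3.11), they contribute
$$-\gamma^2\Big[(\beta-\tfrac{h_k}2)\sum_l\nu_l(1-\cos l\theta s)+O\big(\theta\,(\theta s\wedge1)\big)\Big].\tag{3.12}$$

We now verify (3.10). If $bs\le L^{1/24}$, then $\theta s\le L^{-1/24}(bs\wedge1)$. In this case (3.12) is $O(\gamma^2\theta s)=o(M\operatorname{Si}(bs))$.

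If $bs>L^{1/24}$, then $\operatorname{Si}(bs)=\pi/2+o(1)$. Moreover $k\ge s/\alpha-1$ tends to infinity, so $h_k=\alpha\lambda+o(1)$. In this case (3.12) is at least
$$-\frac{\pi M}2\cdot\frac{1+\delta+o(1)}{1+2\delta}.$$
These estimates are uniform in $j$ and $k$. Hence (3.10) holds for large $N$.

The operator $F$ is affine and $\beta$-cocoercive, and $n=2d+2J+1\le3\log^4N$ for large $N$. Since $\gamma^2/\theta^2=O(L^{-1/2})$, we have $\|p^k\|^2=\rho^2+o(1)<r^2$. Also $\|F\|=o(1)$ on $C$. Thus H1–H3 hold.

Finally, the third part alone gives $\|R_k(x^k)\|=\alpha\|v^k\|\ge(1-o(1))\alpha\gamma$. The number $\alpha\gamma L$ does not depend on $N$, and it tends to $\Gamma$ as $\delta\to0$. Since $L\sim\log N$, it suffices to take $\delta$ small. □

**Corollary 3.3.** *Assume (3.8). Let $\mathcal E_N$ be the supremum over all instances of $\min_{k<N}\|R_k(x^k)\|$ for PPM. Then*
$$\lim_{N\to\infty}\mathcal E_N\log N=\Gamma .$$
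*The worst-case number of iterations needed to reach $\|R_k(x^k)\|\le\varepsilon$ is $\exp\big((\Gamma+o(1))/\varepsilon\big)$ as $\varepsilon\to0$.*

*Proof.* By (3.8), $\log\Lambda_N\sim\log N$ and $\Lambda_N^{-1}\sum_{k<N}\lambda_k(2\beta-\alpha\lambda_k)\to2\beta-\alpha\lambda$. The limit follows from Theorems 3.1 and 3.2. The last assertion follows because $\mathcal E_N$ is nonincreasing. □

*Remark 3.1.* The slow rate cannot occur for gradients. If $F=\nabla\varphi$, then (3.2) with $y=x^k$ and the $1/\beta$-Lipschitz continuity of $F$ give the usual descent inequality
$$\varphi(x^{k+1})\le\varphi(x^k)-\frac{\lambda_k(2\beta-\alpha\lambda_k)}{2\alpha\beta}\|R_k(x^k)\|^2 .$$
So the smallest residual is $O(N^{-1/2})$ for every nested sequence.

*Remark 3.2.* The dimension in Theorem 3.2 has to grow with $N$. Suppose that $\|R_k(x^k)\|\ge\varepsilon$ for all $k<N$, where $0<\varepsilon\le1$. Consider indices $k_1<k_2\le N$ such that every point of $C_{k_2}$ is within distance $\eta$ of $C_{k_1}$. Let $u$ solve the variational inequality on $C_{k_2}$. For $k_1\le k<k_2$ we have
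$$\langle w^k,u-p^k\rangle\ge-O(\eta),\qquad\langle F(u),p^k-u\rangle\ge0 .$$
Adding these inequalities and using H2, we get $\langle v^k,x^k-u\rangle\ge(\alpha-\frac{\alpha^2}{4\beta})\|v^k\|^2-O(\eta)$. Hence
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\lambda_k\Big(2-\frac\alpha{2\beta}-\lambda_k\Big)\varepsilon^2+O(\eta).$$
By (3.8), the coefficient of $\varepsilon^2$ has a positive limit. If $\eta$ is a small multiple of $\varepsilon^2$, this forces $k_2-k_1=O(\varepsilon^{-2})$.

Thus every $O(\varepsilon^{-2})$ iterations the sets acquire a point at distance more than $\eta$ from the earlier set. By volume comparison, this happens at most $(1+2r/\eta)^n$ times. So $N\le(K/\varepsilon)^{2n+2}$ for a constant $K$. In particular, residuals of order $1/\log N$ require $n$ to be at least of order $\log N/\log\log N$.

The next example shows that H2 cannot be weakened to cocoercivity with respect to one solution, or even with respect to every solution.

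**Example 3.1.** Let $C=\{(y,t)\in\mathbb C\times[0,1]:|y|\le\frac12\}$ and $F(y,t)=(it^2y,t)$. The solutions are the points $\bar x=(\bar y,0)$ of $C$, and $F$ vanishes at them. For each of them and every $x=(y,t)\in C$,
$$\langle F(x),x-\bar x\rangle\ge\tfrac34t^2\ge\tfrac35\|F(x)\|^2 .$$
Let $C_k=C\cap\{t=1\}$ for $k<N$, let $C_k=C$ afterwards, and take $x^0=(\frac12,1)$. Put $\rho_0=1/(2\sqrt{1+\alpha^2})$. If $|y|\ge\rho_0$ and $k<N$, then
$$T_k(y,1)=\big(\rho_0(1-i\alpha)\,y/|y|,\ 1\big).$$
The planar part of this point has component $\rho_0$ in the direction of $y$, so $|y^k|\ge\rho_0$ by induction. Its component orthogonal to $y$ then gives $\|R_k(x^k)\|\ge\alpha\rho_0$ for all $k<N$. This bound does not depend on $N$.

## 4. An optimal method

### 4.1. Introduction

In PPM, the point $x^k$ is chosen before $C_k$ is used, and the single projection onto $C_k$ reveals its residual. By a *method* we now mean any rule, possibly randomized, that chooses $x^k$ from complete knowledge of $N,F,C,x^0$ and $C_0,\dots,C_{k-1}$. Its computational work is not restricted.

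**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every large $N$ there is a random instance, with a fixed affine operator and a fixed polytope $C$ in dimension $O(\log^4N)$, on which every method satisfies*
$$\min_{k<N}\|R_k(x^k)\|\ge\frac{c\,\alpha r}{\beta\log^2N}$$
*with probability at least $1-1/N$.*

*Proof.* Apply Lemma 2.3 with $\delta=1/4$ and $H=N^6$. Put $\rho=3r/4$ and $\eta=(2\rho^2\tau_+/L)^{1/2}$. On $\mathbb C^d\times\mathbb R$ define
$$F(z,y)=\Big(\big(f(\tau_l)z_l\big)_l,\ \eta+\frac y\beta\Big),\qquad u(t)=\Big(\frac\rho{\sqrt d}\big(e^{i\xi_lt}\big)_l,\ \eta\Big(1-\frac tH\Big)\Big).$$
The operator $F$ is $\beta$-cocoercive. For large $N$ it is also strongly monotone with modulus $\mu=\beta\tau_-^2/2$. For $0<s\le t\le H$, formula (3.9) and Lemma 2.3 (i) give
$$\langle F(u(t)),u(t-s)-u(t)\rangle\ge\rho^2\big[Q(s)-O(L^{-3})(bs\wedge1)\big]+\eta^2\frac sH\ge0 .$$
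Let $u_j=u(jN^3)$ and $K_j=\operatorname{conv}\{u_0,\dots,u_j\}$ for $0\le j<N^3$. By the last inequality, $u_j$ solves the variational inequality on $K_j$. By Lemma 2.3 (iii),
$$\|u_j-u_{j'}\|^2\ge\tfrac23\rho^2>\tfrac14r^2\qquad(j\ne j').\tag{4.1}$$

We recall the standard error bound, see [15]. Given $x$, let $p=P_{K_j}[x-\alpha F(x)]$ and $R=x-p$. Adding $\langle F(x)-R/\alpha,u_j-p\rangle\ge0$ and $\langle F(u_j),p-u_j\rangle\ge0$, we obtain
$$\mu\|x-u_j\|^2\le\Big(\frac1\alpha+\frac1\beta\Big)\|R\|\,\|x-u_j\|\le\frac3\alpha\|R\|\,\|x-u_j\| .$$
By (4.1), a given point $x$ can satisfy $\|R\|<\alpha\mu r/12$ for at most one index $j$.

Let $x^0=u_0$ and $C=K_{N^3-1}$. For $k<N$, let $C_k=K_{j_k}$, where the $j_k$ are independent and $j_k$ is uniform among the integers of $[kN^2,(k+1)N^2)$. For $k\ge N$, let $C_k=C$. As in Theorem 3.2, H1–H3 hold for large $N$.

Since $x^k$ is independent of $j_k$, the event $\|R_k(x^k)\|<\alpha\mu r/12$ has probability at most $N^{-2}$. The result follows by summing over $k<N$, because $\mu$ is an absolute multiple of $1/(\beta\log^2N)$. □

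### 4.2. Algorithm MPM

The following Multiscale Projection Method uses one projection to perform several relaxation steps of different lengths. Let $\kappa\ge1$ be an integer, let $N\ge4$, and put
$$m=\lfloor\tfrac12\log_2N\rfloor,\qquad a_l=\frac1Z\,\frac{m+1-l}{(\kappa+l)^3}\quad(1\le l\le m),$$
where $Z$ is chosen so that $\sum_la_l=1$.

*Initialization:* Set $z_l^0=x^0$ for $1\le l\le m$.

*Iterative step:* For $0\le k<N$, set
$$z_l^{k+1}=(1-2^{-l})z_l^k+2^{-l}\,T_k(x^k),\qquad x^{k+1}=\sum_{l=1}^ma_lz_l^{k+1}.$$

Each iteration needs one projection and one evaluation of $F$. For problem (1.1) it also needs one inversion of $g$, as PPM does. The scheme is a mean value iteration in the sense of Mann [13]; see also [4]. Its use of several scales was suggested by recursive regularization [1].

### 4.3. Convergence analysis

Let $s$ be the random delay with law
$$P(s=j)=\sum_la_l\,2^{-l}(1-2^{-l})^{j-1},\qquad j\ge1.$$
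Put $p^k=T_k(x^k)$ for $k\ge0$ and $p^k=x^0$ for $k<0$. Then
$$x^k=E_s\,p^{k-s}\in C_k,\qquad Es\le2^m\le\sqrt N.\tag{4.2}$$

**Lemma 4.2.** *There is an absolute constant $K$ such that the function $\Phi$ of this delay satisfies*
$$|\Phi|^2\le\tfrac43\operatorname{Re}\Phi,\qquad(\operatorname{Im}\Phi)^2\le K\operatorname{Re}\Phi\,\Big(\frac{|\Phi|^2}{\kappa^2}+\frac{\kappa^3}{m^4}\Big).$$

*Proof.* We may assume that $\xi\notin2\pi\mathbb Z$. Summing the geometric series, we get $\Phi=\sum_la_l\Phi_l$, where
$$\frac1{\Phi_l}=c_l-i\,2^{-l-1}\cot\frac\xi2,\qquad c_l=1-2^{-l-1}\in[\tfrac34,1].$$
Thus $\operatorname{Re}\Phi_l=c_l|\Phi_l|^2$, and the first inequality follows by convexity.

In the rest of the proof, $\lesssim$ denotes an inequality up to an absolute constant. Put $y_l=2^{-l-1}|\cot(\xi/2)|$. Let $j$ be the least index in $[1,m]$ with $y_j\le1$, or $j=m$ if there is none. Let $\bar y=\max\{1,y_j\}$. Then
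$$|\operatorname{Im}\Phi_l|=\frac{y_l}{c_l^2+y_l^2}\le\frac{2^{1-|l-j|}}{\bar y}\quad(1\le l\le m),\qquad\operatorname{Re}\Phi_l\ge\frac3{8\bar y^2}\quad(j\le l\le m).$$
The weights satisfy $a_l\le(1+|l-j|)^4a_j$. With $q=\min\{m+1-j,\kappa+j\}$, they also satisfy $a_l\gtrsim a_j$ for $j\le l<j+q/2$. Therefore
$$|\operatorname{Im}\Phi|\lesssim\frac{a_j}{\bar y},\qquad\operatorname{Re}\Phi\gtrsim\frac{q\,a_j}{\bar y^2}.$$
We also have $m/(\kappa+1)^3\le Z\le m/(2\kappa^2)$.

If $\kappa+j\le m+1-j$, then $j<m$, so $\bar y=1$. Moreover $m+1-j\ge m/2$. Hence
$$\frac{(\operatorname{Im}\Phi)^2}{(\operatorname{Re}\Phi)^3}\lesssim\frac1{a_j(\kappa+j)^3}=\frac Z{m+1-j}\lesssim\frac1{\kappa^2}.$$
Otherwise $\kappa+j\ge m/2$, and
$$\frac{(\operatorname{Im}\Phi)^2}{\operatorname{Re}\Phi}\lesssim\frac{a_j}{m+1-j}=\frac1{Z(\kappa+j)^3}\lesssim\frac{\kappa^3}{m^4}.$$
In both cases the second inequality follows. □

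**Theorem 4.3.** *Fix an integer $\kappa$ with $\kappa^2\ge30K$, where $K$ is the constant of Lemma 4.2. For every $\alpha\in(0,2\beta]$, uniformly over all instances, the iterates of MPM satisfy*
$$\frac1N\sum_{k<N}\|R_k(x^k)\|^2\le\frac{15K\kappa^3\alpha r^2}{\beta m^4}+O(N^{-1/2}).$$
*In particular, $\min_{k<N}\|R_k(x^k)\|=O(1/\log^2N)$.*

*Proof.* Since $x^k\in C_k$, the characterization of projections gives
$$\|x^k-p^k\|^2\le\alpha\langle F(x^k),x^k-p^k\rangle.\tag{4.3}$$
Let $p(t)$ be the $N$-periodic extension of $p^0,\dots,p^{N-1}$. On $\mathbb Z/N\mathbb Z$ define
$$x(t)=E_s\,p(t-s)\in C,\qquad R=x-p,\qquad G=F\circ x .$$
By (4.2), $\|x(k)-x^k\|\le2rP(s>k)$ for $0\le k<N$. These differences therefore have sum at most $2r\sqrt N$. Since $F$ is bounded and Lipschitz on $C$, averaging (4.3) gives
$$\frac1N\sum_{k<N}\|R_k(x^k)\|^2=E\|R\|^2+O(N^{-1/2}),\qquad E\|R\|^2\le\alpha E\langle G,R\rangle+O(N^{-1/2}).\tag{4.4}$$

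We have $R=-E_s\Delta p=-E_s\Delta x+E_s\Delta R$. Also $\hat R=-\Phi\hat p$ and $\|\hat x\|\le\|\hat p\|$. Lemma 2.1 and H2 now yield
$$\begin{aligned}E\langle G,R\rangle&\le\sum_{\xi\ne0}\Big[-\beta\operatorname{Re}\Phi\,\|\hat G\|^2+\|\hat G\|\big(|\operatorname{Im}\Phi|\,\|\hat p\|+|\Phi|\,\|\hat R\|\big)\Big]\\&\le\frac1{4\beta}\sum_{\xi\ne0}\frac{5(\operatorname{Im}\Phi)^2\|\hat p\|^2+\frac54|\Phi|^2\|\hat R\|^2}{\operatorname{Re}\Phi}.\end{aligned}$$
Here we maximized over $\|\hat G\|$ and used $(u+v)^2\le5u^2+\frac54v^2$.

We apply Lemma 4.2, together with $|\Phi|\,\|\hat p\|=\|\hat R\|$ and $\sum\|\hat p\|^2\le r^2$. Since $\alpha\le2\beta$ and $\kappa^2\ge30K$, we get
$$\alpha E\langle G,R\rangle\le\frac\alpha{4\beta}\Big[\Big(\frac{5K}{\kappa^2}+\frac53\Big)E\|R\|^2+\frac{5K\kappa^3r^2}{m^4}\Big]\le\frac{11}{12}E\|R\|^2+\frac{5K\kappa^3\alpha r^2}{4\beta m^4}.$$
Substitution in (4.4) completes the proof. □

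## 5. Conclusions

For operators that are cocoercive on a bounded constraint set, nestedness of the approximations is enough to make the stopping test of PPM terminate within a uniform number of iterations. Under (3.8), the worst case over all dimensions is $\exp((\Gamma+o(1))/\varepsilon)$. Averaging the projections over several time scales, with the horizon chosen from $\varepsilon$, reduces this number to $\exp(O(\varepsilon^{-1/2}))$. By Theorem 4.1, no method in the sense of Section 4.1 improves the order of this exponent.

A bound that is polynomial in $1/\varepsilon$ and independent of the dimension therefore needs further assumptions. Examples are quantitative control of the approximation errors, as in [3] and [12], or the existence of a potential. The qualitative set convergence of Mosco [14] does not suffice, even when the sets are eventually equal to $C$.

Two questions remain open: the exact constant for the best method, and the exact polynomial order of PPM in a fixed dimension.
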